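# How Much Data Does Object-Oriented Causal Discovery Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Object-oriented causal dynamics models share causal edges within classes of objects, with the aim of making causal discovery feasible in large environments. We determine how much data this takes. We consider finite attribute domains, twice-differentiable mechanisms from a known family with $P$ parameters, and independent readings of the attributes through unknown invertible noise channels. Every class has at least $n$ objects, with $n$ large, and actions are randomized. The task is to report no absent class-level causality and every causality above a fixed strength. A single trajectory of length $O(P\log n)$ suffices, without stationarity, mixing or stability. This order is optimal for $P\le n^{1/100}$: in a noise-free environment with unequal class sizes, every method needs $\Omega(P\log n)$ steps. With independent episodes and mechanisms computed by a fixed smooth network, the sample size does not depend on $n$ at all. Without class-level sharing, edges of the same size require $\Omega(n^2)$ transitions.

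## 1. Introduction

A causal dynamics model predicts each next-state variable from its causal parents (Wang et al., 2022). Finding those parents becomes hard when an environment contains many objects. Yu, Ruan and Xing (2024) showed that, under two symmetry conditions, the causal graph consists of a fixed list of *class-level causalities*. They bounded the computation needed to test this list and observed gains in sample efficiency. They left open how much data is needed.

It is not obvious that many objects help. If an object attends to $n$ others, each has an effect of order $1/n$. Under a random policy, the composition of a class is also nearly deterministic. In the large-population limit, an object that responds to this composition can be indistinguishable from one that ignores it.

The missing information lies in finite-size fluctuations. The composition of a source class deviates from its forecast by about $n^{-1/2}$, and a target class measures its own response to the same accuracy. Each transition can therefore carry a constant amount of information. To extract it, one must remove unknown trends that are $\sqrt n$ times larger. One must also separate the fluctuations from observation noise of their own size.

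We construct a test that does both. It needs one trajectory of length $O(P\log n)$, or a number of independent episodes that does not grow with $n$ (Theorem 4.3). We then prove that the logarithm is necessary (Theorem 4.4). An environment can spend its parameters one digit at a time to imitate a causality that it does not have.

## 2. Related Works

### 2.1 Object-Oriented and Relational Causality

Class-based decision processes go back to Guestrin et al. (2003) and Diuk et al. (2008). Relational causal discovery (Marazopoulou et al., 2015) and relational structural causal models (Ejaz & Bareinboim, 2026) also share mechanisms across objects. Our graphs are those of Yu et al. (2024), the closest earlier work. We know of no earlier matching sample bounds for these graphs.

### 2.2 Inference in Interacting Populations

The degeneracy of the population limit is a form of the reflection problem (Manski, 1993). Likelihood theory for mean-field systems relies on a nondegenerate limit (Della Maestra & Hoffmann, 2023), which we do not assume. Using fluctuations instead is an existing idea. It appears in Hawkes networks (Delattre & Fournier, 2016), granular instruments (Gabaix & Koijen, 2024) and linear-response estimates of group coupling (Barra & Ladiana, 2026). We give a finite-sample guarantee for general smooth nonlinear dynamics under unknown noise, with a matching lower bound.

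### 2.3 Measurement Error and Adaptive Data

Zhang et al. (2017) and Saeed et al. (2020) study causal discovery with measurement error in linear models. Our test multiplies two residuals, as in Shah & Peters (2020). Its noise correction follows the proxy-based null test of Miao et al. (2018). The upper bound uses sequential covers (Rakhlin et al., 2015). The lower bound adapts the feedback code of Schalkwijk & Kailath (1966). Related effects occur in explosive autoregressions (Phillips & Magdalinos, 2013) and adaptive regression (Lattimore, 2023).

## 3. Preliminaries

**Notations.** We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, also on matrices. The *schema* is the list of classes, fields and field domains. The letter $K$ and the $O(\cdot)$ terms in the proofs denote constants that depend only on the schema and on $\kappa,\Lambda$ below.

### 3.1 Object-Oriented Dynamics

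Class $C_k$ has $N_k$ objects, and $n=\min_kN_k$. The *record* $X_i$ of object $i\in C_k$ lists its attributes $X_i.U,X_i.V,\dots$ and lies in a finite product set $\mathcal X_k$. Let $\mathcal X$ be the disjoint union of these sets, and $q=|\mathcal X|$. A *frame* $X$ lists all records at one time.

For $x\in\mathcal X_k$, let $\mu(x)$ be the fraction of $C_k$ with record $x$. Let $\mu_{(i)}$ be the same vector computed without object $i$. Given the past, all attributes of the next frame $X^+$ are independent, with

$$\mathbb P(X_i^+.V=v\mid \text{past})=p_i(v):=f_V(v\mid X_i,\mu_{(i)}).\tag{1}$$

On finite domains, this is the general form of independent transitions under the result and causation symmetries of Yu et al. Action attributes are also drawn according to (1). This covers the uniformly random policy of their main experiments.

The *local causality* $C_k.U\to V'$ is present if $p_i$ depends on $X_i.U$ for $i\in C_k$. The *global causality* $C_l.U\to C_k.V'$ is present if $p_i$ depends on $X_j.U$ for $i\in C_k$ and $j\in C_l\setminus\{i\}$.

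### 3.2 Observations and Model Family

**Assumption 3.1 (Observation noise).** Each attribute is read through a square invertible stochastic matrix $M_U$ that depends only on its field. Readings are independent given the frames. Write $M(x,y)$ for the resulting channel on records, and set $R=M^{-1}$ and $R_U=M_U^{-1}$. The channels are unknown, but the entries of $R$ are bounded in absolute value by a known $\kappa\ge1$.

If $Y_i$ is the reading of $X_i$, then $R(Y_i,x)$ is an unbiased estimate of $\mathbf 1\{X_i=x\}$. If $\nu$ is the row vector of observed frequencies, then $\nu R$ is an unbiased estimate of $\mu$.

**Assumption 3.2 (Smooth mechanisms).** The mechanism belongs to a known family $\{f_\theta:\theta\in[-1,1]^P\}$, with $P\ge1$. As a function of $\mu\in[-q\kappa,q\kappa]^{\mathcal X}$, each $f_\theta$ has its value and first two derivatives bounded by $\Lambda$. The value and first derivatives are $B$-Lipschitz in $\theta$ for the maximum norm, where $B\ge1$.

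The family is *computable in $\tau$ steps* if $f_\theta$ can be evaluated from $(\theta,\mu)$ with $\tau$ arithmetic operations, comparisons and exponentials.

The attention predictor of Yu et al. has both properties when its weights are bounded and its activations are smooth, for example $\tanh$. Attention over the other objects is a ratio of linear forms in $\mu_{(i)}$, and its denominator is bounded below on attainable frequencies. A $C^2$ piecewise-polynomial floor on the denominator extends it to the cube. Neither $\Lambda$, $B$ nor $\tau$ grows with the class sizes.

The data are $T$ *windows*. Each consists of the readings $(Y^-,Y,Y^+)$ of three consecutive frames $(X^-,X,X^+)$. There are two protocols.

1. **One trajectory.** A trajectory of $3T$ frames, with an arbitrary start, is cut into windows.
2. **Independent episodes.** The $T$ first frames are arbitrary but fixed in advance, and the windows evolve independently.

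## 4. Method

### 4.1 Strength of a Class-Level Causality

Let $\mathbb E_t$ denote expectation given the earlier windows and the first latent frame of window $t$. Under $\mathbb E_t$, the attributes of the middle frame $X$ are independent. For a function $\phi(X)$, let $D_j\phi$ be $\phi$ minus its average over the single attribute $X_j.U$.

**Definition 4.1.** The *strength* of a causality from $U$ to $V$ is $T^{-1}\sum_t\Delta_t$, where

$$\Delta_t=\frac1{N_k}\sum_{i\in C_k}\sum_v\mathbb E_t\,(D_ip_i(v))^2\qquad\text{(local)},$$

$$\Delta_t=\frac n{N_k}\sum_{i\in C_k}\ \sum_{j\in C_l\setminus\{i\}}\sum_v\mathbb E_t\,(D_jp_i(v))^2\qquad\text{(global)}.$$

An absent causality has strength zero. For equal class sizes, the global strength adds up the squared effects of about $n^2$ edges, each of size $O(1/n)$.

**Example 4.2.** A source class has $n$ objects, each with a spin $U\in\{\pm1\}$ that is redrawn uniformly at every step. Let $\bar u$ be their average. Each of $n$ target objects draws a spin $V$ with mean $\tanh\bar u$. The strength of the global causality tends to $1/2$.

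Its class-level conditional mutual information is at most $\mathbb E\bar u^2=1/n$. Any fixed threshold on that quantity eventually misses it.

Now delete one edge, by giving the first target the mean $\tanh(\bar u-U_1/n)$. This changes a transition by at most $1/(2n^2)$ in Kullback–Leibler divergence. By Pinsker's inequality, recovering individual edges without the symmetry assumption takes $\Omega(n^2)$ transitions.

### 4.2 Causal Discovery from Fluctuations

Independence tests on the readings are not valid under noise. For example, let $S_1,S_2$ be stationary with $S_r^+=aS_1+\sqrt{1-a^2}\,\varepsilon_r$, where $0<a<1$ and the $\varepsilon_r$ are independent standard normals. Add independent $N(0,\sigma^2)$ reading errors. Given the reading of $S_1$, the readings of $S_2$ and $S_1^+$ have covariance $a^3\sigma^2/(1+\sigma^2)$, although there is no edge. Thus the noise-robustness theorem in Appendix C.3 of Yu et al. does not hold as stated, and we need a different test.

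Fix $C_l.U\to C_k.V'$. Write a record of $C_l$ as $x=(x^\circ,u)$, where $u$ is its $U$ attribute. Let $M^\circ,R^\circ$ be the channel of the other fields and its inverse. Fix a value $u_0$, and let $\Pi$ be the linear map on frequency vectors that overwrites $U$ by $u_0$ in class $C_l$. The rows of $R_U$ sum to one, so $\Pi(\nu R)$ does not depend on any reading of $C_l.U$.

A *candidate* is a pair $(f,M)$ allowed by Assumptions 3.1 and 3.2. In each window, a candidate defines a *residual* for $i\in C_k$, an *instrument* for $j\in C_l$, and a *weight matrix*:

$$e_i(y,v)=\mathbf 1\{Y_i=y,\ Y_i^+.V=v\}-\sum_{x,v'}R(Y_i,x)M(x,y)\,f_V(v'\mid x,\Pi(\nu R))\,M_V(v',v),$$

$$w_j(z,u)=R^\circ(Y_j^\circ,z)\,\omega_j(u),\qquad \omega_j(u)=R_U(Y_j.U,u)-\sum_xR(Y_j^-,x)f_U(u\mid x,\nu^-R),$$

$$G(y,v;z,u)=\sum_{x,v'}R(y,x)R_V(v,v')\,\frac{\partial f_V}{\partial\mu(z,u)}(v'\mid x,\nu R).$$

The residual is the error of a prediction that ignores the tested causality. The instrument estimates the unpredictable part of the source attribute.

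Let $E^\alpha$ be the class average of the residuals of candidate $\alpha$. Let $W^\beta$ be the class average of the instruments of candidate $\beta$. Put

$$Z^{\alpha\beta}=\frac n{N_kN_l}\sum_{i\in C_k}\ \sum_{j\in C_l\setminus\{i\}}e_i^\alpha\,(w_j^\beta)^{\top}.$$

For a sufficiently large constant $K_0$, we keep the candidates that fit at the scale of the fluctuations:

$$\mathcal A=\Big\{\alpha:\ \frac nT\sum_t|E^\alpha_t|^2\le K_0\Big\},\qquad\mathcal B=\Big\{\beta:\ \frac nT\sum_t|W^\beta_t|^2\le K_0\Big\}.$$

The test statistic is

$$\mathcal I=\inf_{\alpha\in\mathcal A}\ \sup_{\beta\in\mathcal B}\ \frac1T\sum_t\langle G_t^\beta,Z_t^{\alpha\beta}\rangle,\tag{2}$$

with $\inf\emptyset=+\infty$. Given a target strength $\Delta$, we report the causality if $\mathcal I>\Delta/2$. Local causalities use a simpler version, given in Appendix C.2. The test does not require the parameters or the channels to be identifiable.

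### 4.3 Sample Complexity

**Theorem 4.3 (Upper bounds).** Suppose (1) and Assumptions 3.1 and 3.2 hold. Let $\Delta,\delta\in(0,\tfrac12]$ and $n\ge K\Delta^{-2}\log(T/\delta)$. Assume one of the following.

1. The data form one trajectory, and
$$T\ge K\Delta^{-2}\big(P\log(Bn/\Delta)+\log(1/\delta)\big).$$
2. The data are independent episodes, the family is computable in $\tau$ steps, and
$$T\ge K\Delta^{-2}\big(P^2\tau^2\log(BP\tau/\Delta)+\log(1/\delta)\big).$$

Then, with probability at least $1-\delta$, the tests report no absent causality and report every causality of strength at least $\Delta$.

In particular, the graph is recovered exactly when all its causalities have that strength. The proof is in Appendices A–C.

### 4.4 Optimality

**Theorem 4.4 (Lower bound).** There are a schema, a global causality $\varsigma$ and absolute constants $\Lambda,B,\Delta_0>0$ with the following property. For each $P$ there is a family with $P+2$ parameters that satisfies Assumption 3.2 and is computable in finitely many steps.

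Let its three classes have $n$, $n$ and $n^4$ objects, with $P\le n^{1/100}$, and let the readings be exact. There is a starting frame such that no test based on one trajectory with

$$T\le P\,\big\lfloor\tfrac12\log_3n\big\rfloor$$

distinguishes "$\varsigma$ is absent" from "$\varsigma$ has strength at least $\Delta_0$". Precisely, the two worst-case error probabilities sum to at least $1-o(1)$ as $n\to\infty$, uniformly in $P$.

The proof, in Appendix D, rests on a symmetry. Suppose the source fluctuation is $e+\xi$, where $e$ is the observer's uncertainty about the trend and $\xi$ is fresh noise of equal variance. A target that responds to $e$ needs no edge from the source. A target that responds to $\xi$ needs one. The joint law of source and target is the same in both cases. A feedback loop renews the uncertainty $e$ after every window, and one real parameter can supply it for order $\log n$ windows.

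## 5. Discussion on Results

For a fixed schema, regularity, strength and confidence, the results compare as follows.

| Task | Data required |
|---|---|
| Individual edges, without sharing | $\Omega(n^2)$ |
| Class-level causalities, one trajectory, $P\le n^{1/100}$ | $\Theta(P\log n)$ in the worst case |
| Class-level causalities, independent episodes, fixed smooth network | bounded in $n$ |

Both parts of Theorem 4.3 apply to the family in Theorem 4.4. For that family with fixed $P$, the logarithm is therefore the cost of feedback between the data and the states visited later.

Taking $P=\lfloor n^{1/100}\rfloor$ in Theorem 4.4 shows that symmetry and two bounded derivatives alone still require polynomially many steps. Some restriction on the size of the family is essential.

## 6. Conclusion

In smooth object-oriented environments with large classes, sufficiently strong class-level causalities can be read from finite-size fluctuations, even through unknown observation noise. One trajectory of length $\Theta(P\log n)$ is necessary and sufficient in the worst case. Independent episodes remove the dependence on the number of objects.

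## References

- Anthony, M. and Bartlett, P. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.
- Barra, A. and Ladiana, A. Memory in biological Lévy walks from the dynamic-entropy formalism. arXiv:2611.12547, 2026.
- Delattre, S. and Fournier, N. Statistical inference versus mean field limit for Hawkes processes. *Electron. J. Statist.*, 2016.
- Della Maestra, L. and Hoffmann, M. The LAN property for McKean–Vlasov models in a mean-field regime. *Stochastic Process. Appl.*, 2023.
- Diuk, C., Cohen, A. and Littman, M. An object-oriented representation for efficient reinforcement learning. *ICML*, 2008.
- Ejaz, A. and Bareinboim, E. Relational structural causal models. arXiv:2606.14892, 2026.
- Gabaix, X. and Koijen, R. Granular instrumental variables. *J. Political Economy*, 2024.
- Guestrin, C., Koller, D., Gearhart, C. and Kanodia, N. Generalizing plans to new environments in relational MDPs. *IJCAI*, 2003.
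- Karpinski, M. and Macintyre, A. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *J. Comput. System Sci.*, 1997.
- Lattimore, T. A lower bound for linear and kernel regression with adaptive covariates. *COLT*, 2023.
- Manski, C. Identification of endogenous social effects: the reflection problem. *Rev. Econ. Stud.*, 1993.
- Marazopoulou, K., Maier, M. and Jensen, D. Learning the structure of causal models with relational and temporal dependence. *UAI*, 2015.
- Miao, W., Geng, Z. and Tchetgen Tchetgen, E. Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*, 2018.
- Phillips, P. and Magdalinos, T. Inconsistent VAR regression with common explosive roots. *Econometric Theory*, 2013.
- Rakhlin, A., Sridharan, K. and Tewari, A. Sequential complexities and uniform martingale laws of large numbers. *Probab. Theory Relat. Fields*, 2015.
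- Saeed, B., Belyaeva, A., Wang, Y. and Uhler, C. Anchored causal inference in the presence of measurement error. *UAI*, 2020.
- Schalkwijk, J. and Kailath, T. A coding scheme for additive noise channels with feedback, I. *IEEE Trans. Inform. Theory*, 1966.
- Shah, R. and Peters, J. The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.*, 2020.
- Wang, Z., Xiao, X., Xu, Z., Zhu, Y. and Stone, P. Causal dynamics learning for task-independent state abstraction. *ICML*, 2022.
- Yu, Z., Ruan, J. and Xing, D. Learning causal dynamics models in object-oriented environments. *ICML*, 2024. arXiv:2405.12615.
- Zhang, K., Gong, M., Ramsey, J., Batmanghelich, K., Spirtes, P. and Glymour, C. Causal discovery in the presence of measurement error: identifiability conditions. arXiv:1706.03768, 2017.

## A. Concentration of the Statistic

### A.1 Fluctuations in One Window

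Let $\lambda_t$ be the class-wise frequency table of the triples $(Y_i^-,Y_i,Y_i^+)$ in window $t$. Put

$$\bar\lambda_t=\mathbb E_t\lambda_t,\qquad\xi_t=\sqrt n(\lambda_t-\bar\lambda_t),\qquad s_t=1+|\xi_t|.$$

A sequence is *predictable* if its $t$-th term is determined by the information on which $\mathbb E_t$ conditions.

**Lemma A.1.** $\mathbb E_t\exp(s_t^2/K)\le2$.

*Proof.* Given also $X$, the triples are independent across objects. By Hoeffding's inequality, each coordinate of $\lambda_t-\mathbb E_t[\lambda_t\mid X]$ is sub-Gaussian with variance proxy $K/n$.

The vector $\mathbb E_t[\lambda_t\mid X]$ is a function of the independent records $X_j$. Changing a record of class $C_l$ changes it by at most $K/N_l$, because $f$ is Lipschitz in $\mu$. The squares of these bounds sum to at most $K/n$. McDiarmid's inequality finishes the proof. ∎

Fix a global causality. Then $Z=nEW^\top-\Xi$, where

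$$\Xi=\frac n{N_kN_l}\sum_{i\in C_k\cap C_l}e_iw_i^\top.$$

The quantities $E,W,G,\Xi$ are bounded Lipschitz functions of $\lambda$, and $E,W$ have bounded second derivatives. Give candidates the distance $B\|\theta-\tilde\theta\|_\infty+|M-\tilde M|$. Then $E$, $W$, their gradients and $G$ are $K$-Lipschitz in the candidate. This uses the Hessian bound and the identity $R-\tilde R=R(\tilde M-M)\tilde R$. For $\varepsilon\le\frac12$, the candidates have an $\varepsilon$-net of log-size at most $KP\log(B/\varepsilon)$.

Define the predictable quantities

$$a_t=\sqrt nE^\alpha(\bar\lambda_t),\quad b_t=\sqrt nW^\beta(\bar\lambda_t),\quad A_t=\nabla E^\alpha(\bar\lambda_t),\quad B_t=\nabla W^\beta(\bar\lambda_t),$$

and let $\bar G_t,\bar\Xi_t$ be the values of $G,\Xi$ at $\bar\lambda_t$. For all candidates,

$$|\sqrt nE_t-a_t|+|\sqrt nW_t-b_t|\le Ks_t.\tag{3}$$

### A.2 A Uniform Law

**Lemma A.2.** Let $\eta$ be at most a small constant. Suppose the hypotheses of Theorem 4.3 hold with $\eta$ in place of $\Delta$. With probability at least $1-\delta$,

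$$\sum_ts_t^2\le KT,\qquad\max_ts_t\le\eta\sqrt n,\tag{4}$$

and every $\alpha\in\mathcal A$ and $\beta\in\mathcal B$ satisfy

$$\sum_t(|a_t|^2+|b_t|^2)\le KT,\qquad\Big|\frac1T\sum_t\big(\langle G_t,Z_t\rangle-\langle\bar G_t,\mathbb E_tZ_t\rangle\big)\Big|\le K\eta.\tag{5}$$

*Proof.* By Lemma A.1, the two bounds in (4) fail with probability at most $e^{-T}$ and $2Te^{-\eta^2n/K}$. Each is at most $\delta/3$. On (4), the first bound in (5) follows from (3) and the definitions of $\mathcal A,\mathcal B$.

*Step 1: linearization.* Put

$$Q_t=\big\langle\bar G_t,\ (a_t+A_t\xi_t)(b_t+B_t\xi_t)^\top-\bar\Xi_t\big\rangle.$$

The Taylor remainders of $\sqrt nE_t$ and $\sqrt nW_t$ are at most $K\min(s_t,s_t^2/\sqrt n)$. Hence both $\langle G_t,Z_t\rangle$ and $\langle\bar G_t,Z_t\rangle$ differ from $Q_t$ by at most

$$Kn^{-1/2}s_t\,(s_t^2+|a_t|^2+|b_t|^2).$$

On (4), this error averages over $t$ to $O(\eta)$. Its conditional expectation averages to $O(n^{-1/2})=O(\eta)$. It remains to bound the average of

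$$d_t=Q_t-\mathbb E_tQ_t=\big\langle\bar G_t,\ a_t(B_t\xi_t)^\top+(A_t\xi_t)b_t^\top+A_t(\xi_t\xi_t^\top-\mathbb E_t\xi_t\xi_t^\top)B_t^\top\big\rangle.$$

*Step 2: covering the offsets.* We construct a finite set $\mathcal S$ of predictable sequences with the following property. Whenever a candidate has $\sum_t|a_t|^2\le KT$, some $\tilde a\in\mathcal S$ has $\sum_t|a_t-\tilde a_t|^2\le K\eta^2T$. The same holds for $b$.

For one trajectory, take the sequences of the candidates in an $(\eta/\sqrt n)$-net. Then

$$\log|\mathcal S|\le KP\log(Bn/\eta).$$

For independent episodes, the points $\bar\lambda_t$ are deterministic. We use the following bound of Karpinski & Macintyre (1997), in the form of Anthony & Bartlett (1999, Theorem 8.14). A binary function class with $d$ real parameters, computed by $t$ arithmetic operations, comparisons and exponentials, has VC dimension $O(d^2t^2)$.

Thus, for each coordinate of $E^\alpha$, the sets $\{(\lambda,r):\sqrt nE^\alpha(\lambda)>r\}$ have VC dimension at most $KP^2\tau^2$. The same holds for $W^\beta$. Apply Sauer's lemma to the pairs $(\bar\lambda_t,r)$, where $r$ runs over an $\eta$-grid of $[-\sqrt{KT},\sqrt{KT}]$. Two sequences in that range with the same pattern differ by $O(\eta)$ in each entry. Hence

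$$\log|\mathcal S|\le KP^2\tau^2\log(KT/\eta).$$

*Step 3: union bound.* Replace $a,b$ in $d_t$ by their approximations $\tilde a,\tilde b$. Separately, replace $A_t,B_t,\bar G_t$ by those of nearby candidates in an $\eta$-net $\mathcal N$. Call the result $\tilde d_t$. By (4) and Cauchy–Schwarz, the average changes by $O(\eta)$.

Fix a choice in $\mathcal S^2\times\mathcal N^2$. The linear part of $\tilde d_t$ is conditionally centered and bounded by $K(|\tilde a_t|+|\tilde b_t|)s_t$, so it is sub-Gaussian. The quadratic part is centered and bounded by $Ks_t^2$, so it is sub-exponential. For small $\eta$, Cauchy–Schwarz gives

$$\mathbb E_te^{\pm\eta\tilde d_t}\le\exp\big(K\eta^2(1+|\tilde a_t|^2+|\tilde b_t|^2)\big).$$

Apply Markov's inequality to the resulting supermartingales. With probability at least $1-\delta/3$, every choice satisfies

$$\Big|\sum_t\tilde d_t\Big|\le K\eta\sum_t(1+|\tilde a_t|^2+|\tilde b_t|^2)+\frac1\eta\log\frac{6|\mathcal S|^2|\mathcal N|^2}\delta.$$

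For the choices that approximate $\alpha\in\mathcal A$ and $\beta\in\mathcal B$, the first term is $O(\eta T)$. Under either hypothesis on $T$, so is the second. ∎

## B. The Mean of the Statistic

We fix one window and drop $t$. Expectations are taken under $\mathbb E_t$, and $\|\cdot\|$ is the corresponding $L^2$ norm. A star denotes the true candidate. The symbols $f,M,R$ refer to the truth, and tildes refer to the other candidate. By (3),

$$\|E\|\le K(1+|a|)/\sqrt n,\qquad\|W\|\le K(1+|b|)/\sqrt n.$$

### B.1 An Absent Causality

**Lemma B.1.** Suppose the global causality is absent and $\alpha=*$. Then $|a|\le K$, and $|\mathbb EZ^{*\beta}|\le K(1+|b|)/\sqrt n$ for every $\beta$.

*Proof.* Let $\mathcal K=\sigma(X,Y^-)$. Given $\mathcal K$, the pairs $(Y_i,Y_i^+)$ are independent across objects, and $w_j$ is a function of $Y_j$ alone. Write

$$\rho=\Pi(\nu R-\mu)=\sum_{r}\frac1{N_r}\sum_{j\in C_r}\rho_j,\qquad\rho_j=\Pi\big(R(Y_j,\cdot)-\mathbf 1_{X_j}\big).$$

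Given $\mathcal K$, the $\rho_j$ are bounded, independent and centered. Hence $\mathbb E|\rho|^4\le K/n^2$.

Let $e_i^0$ be $e_i$ with $\Pi(\nu R)$ replaced by $\Pi\mu_{(i)}$. Since the causality is absent, $f_V(\cdot\mid X_i,\Pi\mu_{(i)})=p_i$. Therefore $\mathbb E[e_i^0\mid\mathcal K]=0$.

Expanding around $\Pi\mu$ gives $e_i=e_i^0+J_i\rho+O(|\rho|^2+1/n)$. Here $J_i$ is bounded and, given $\mathcal K$, depends only on $Y_i$. Let $\bar J$ be the conditional mean of the class average of the $J_i$. That average is within $O(n^{-1/2})$ of $\bar J$ in $L^4$. So

$$E=\frac1{N_k}\sum_ie_i^0+\bar J\rho+r,\qquad\|r\|\le K/n.$$

Thus $\|E\|\le K/\sqrt n$, and (3) gives $|a|\le K$. By conditional independence,

$$n\,\mathbb E[EW^\top\mid\mathcal K]=\frac n{N_kN_l}\sum_{i\in C_k\cap C_l}\mathbb E[e_i^0w_i^\top\mid\mathcal K]+\frac n{N_l^2}\sum_{j\in C_l}\bar J\,\mathbb E[\rho_jw_j^\top\mid\mathcal K]+n\,\mathbb E[rW^\top\mid\mathcal K].$$

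In expectation, the first term equals $\mathbb E\Xi+O(n^{-1/2})$, and the third is $O(\|W\|)$.

The second term is the spurious correlation caused by shared reading errors. Given $\mathcal K$, the factor $\omega_j$ is independent of $Y_j^\circ$, while $\rho_j$ depends only on $(Y_j^\circ,X_j^\circ)$. Define

$$\Gamma(z,u)=\frac1{N_l}\sum_{j\in C_l}\mathbf 1\{X_j^\circ=z\}\,\mathbb E[\omega_j(u)\mid\mathcal K].$$

Since $\mathbb E[\rho_j\tilde R^\circ(Y_j^\circ,z)\mid\mathcal K]$ is a bounded function of $X_j^\circ$, the second term is $O(|\Gamma|)$.

On the other hand, $\mathbb E[W\mid\mathcal K]=(M^\circ\tilde R^\circ)^\top\Gamma$. The matrix $M^\circ\tilde R^\circ$ has the bounded inverse $\tilde M^\circ R^\circ$. Hence $\mathbb E|\Gamma|\le K\|W\|$. Altogether, $|\mathbb EZ|\le K(\|W\|+n^{-1/2})$. ∎

### B.2 The True Instrument

**Lemma B.2.** Let $\beta=*$. Then $|b|\le K$, and for every $\alpha$,

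$$\langle\bar G,\mathbb EZ^{\alpha*}\rangle=\Delta_t+O\big((1+|a|)/\sqrt n\big).$$

*Proof.* Let $\omega_j^0,w_j^0$ be $\omega_j,w_j$ with $\nu^-R$ replaced by $\mu^-_{(j)}$. Then $\omega_j^0$ is a centered function of $(Y_j.U,Y_j^-)$, and

$$\mathbb E[\omega_j^0(u)\mid X]=D_j\mathbf 1\{X_j.U=u\}.$$

It is independent of $Y_j^\circ$, so $w_j^0$ is also centered.

Put $\rho^-=\nu^-R-\mu^-$. The pairs $(Y_j^-,Y_j)$ are independent across objects. The expansion used in Lemma B.1 therefore gives

$$W=\frac1{N_l}\sum_jw_j^0+\bar J'\rho^-+r',\qquad\|r'\|\le K/n,$$

with $\bar J'$ bounded and deterministic. Thus $\|W\|\le K/\sqrt n$ and $|b|\le K$.

The vector $\rho^-$ is centered and independent of $(Y,Y^+)$, hence of $E$. Replacing $w_i$ by $w_i^0$ in $\Xi$ costs $O(n^{-1/2})$ in mean. It follows that

$$\mathbb EZ=\frac n{N_kN_l}\sum_{i\ne j}\mathbb E[e_i(w_j^0)^\top]+O(\|E\|+n^{-1/2}).\tag{6}$$

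Fix $i\ne j$. The prediction subtracted in $e_i$ depends only on $Y_i$ and $\Pi(\nu\tilde R)$. Neither it nor $Y_j^\circ$ involves $Y_j.U$ or $Y^-$. Since the attributes of $X$ are independent, both are jointly independent of $\omega_j^0$. **The prediction therefore contributes zero to (6), whatever the candidate $\alpha$.**

For the indicator in $e_i$, conditioning on $X$ gives

$$\mathbb E[e_i(y,v)w_j^0(z,u)]=\mathbb E\big[M(X_i,y)\,(p_iM_V)(v)\,\mathbf 1\{X_j^\circ=z\}\,D_j\mathbf 1\{X_j.U=u\}\big].$$

Let $\bar\mu=\mathbb E\mu$, and let $g_v(x,x')$ be the derivative of $f_V(v\mid x,\cdot)$ in coordinate $x'$ at $\bar\mu$. The inverse channels in $\bar G$ cancel $M$ and $M_V$. Since $D_j$ is an orthogonal projection,

$$\big\langle\bar G,\mathbb E[e_i(w_j^0)^\top]\big\rangle=\sum_v\mathbb E\big[D_jp_i(v)\,D_jg_v(X_i,X_j)\big].\tag{7}$$

Changing $X_j.U$ moves mass $1/(N_l-\mathbf 1\{k=l\})$ between two coordinates of $\mu_{(i)}$. By the Hessian bound,

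$$D_jg_v(X_i,X_j)=N_l\,D_jp_i(v)+O(|\mu-\bar\mu|+1/n).$$

Also $|D_jp_i(v)|\le K/N_l$ and $\mathbb E|\mu-\bar\mu|\le K/\sqrt n$. So (7) equals

$$N_l\sum_v\mathbb E(D_jp_i(v))^2+O(N_l^{-1}n^{-1/2}).$$

Substituting into (6) and using $n\le N_l$ proves the lemma. ∎

## C. Proof of Theorem 4.3

The number of possible class-level causalities depends only on the schema. It suffices to treat one of them, with $\delta$ divided by a constant. Take $\eta=\Delta/K'$ for a large constant $K'$.

### C.1 Global Causalities

Work on the event of Lemma A.2. By (3), (4) and Lemma B.2, the true candidate lies in $\mathcal B$ if $K_0$ is large enough. By Lemma B.1, it also lies in $\mathcal A$ when the causality is absent. The constants used in these two statements do not depend on $K_0$.

If the causality is absent, choose $\alpha=*$ in (2). Lemma B.1, (5) and Cauchy–Schwarz give

$$\mathcal I\le K(\eta+n^{-1/2})<\Delta/2.$$

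If its strength is at least $\Delta$, choose $\beta=*$ against each $\alpha\in\mathcal A$. Lemma B.2 and (5) give

$$\mathcal I\ge\Delta-K(\eta+n^{-1/2})>\Delta/2.$$

This also holds when $\mathcal A$ is empty.

### C.2 Local Causalities

For $C_k.U\to V'$, take $l=k$ and keep $\omega_i$. Redefine

$$e_i(z,v)=\mathbf 1\{Y_i^\circ=z,\ Y_i^+.V=v\}-\sum_{z',v'}R^\circ(Y_i^\circ,z')M^\circ(z',z)f_V(v'\mid(z',u_0),\nu R)M_V(v',v),$$

$$G(z,v;u)=\sum_{z',v'}R^\circ(z,z')R_V(v,v')f_V(v'\mid(z',u),\nu R),\qquad Z^{\alpha\beta}=\frac1{N_k}\sum_{i\in C_k}e_i^\alpha(\omega_i^\beta)^\top.$$

Use (2), with $\alpha$ and $\beta$ ranging over all candidates. Now $G$ and $Z$ are bounded Lipschitz functions of $\lambda$. On (4), uniformly over candidates and windows,

$$\langle G,Z\rangle=\langle\bar G,\mathbb EZ\rangle+O(\eta).$$

Suppose the causality is absent and $\alpha=*$. Replacing $\nu R$ by $\mu_{(i)}$ in $e_i$ costs $O(n^{-1/2})$ in mean. The new residual is centered given $(X,Y^-,Y_i.U)$, and these variables determine $\omega_i$. Hence $\mathbb EZ=O(n^{-1/2})$ for every $\beta$.

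Next let $\beta=*$ and let $\alpha$ be arbitrary. At a cost of $O(n^{-1/2})$, replace $\nu$ by $\mathbb E\nu$ in $e_i$, and $\omega_i$ by $\omega_i^0$. The prediction then depends only on $Y_i^\circ$. It is independent of the centered variable $\omega_i^0$ and contributes zero. The indicator contributes

$$\frac1{N_k}\sum_{i,v}\mathbb E\big[p_i(v)\,D_if_V(v\mid X_i,\bar\mu)\big]=\Delta_t+O(n^{-1/2})$$

to $\langle\bar G,\mathbb EZ\rangle$. The two inequalities of Appendix C.1 follow as before. ∎

## D. Proof of Theorem 4.4

Notation in this appendix is local to it.

### D.1 The Environment

There are $n$ *source* objects with one spin in $\{\pm1\}$, and $n$ *target* objects with one spin. Their class averages are $u$ and $v$. There are $n^4$ *memory* objects with four spins, whose averages are $c,w,z_0,z_1$. Every object also has a phase that cycles deterministically through $0,1,2$. A spin keeps its value unless it is redrawn below.

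Fix three $C^2$ piecewise-polynomial functions.

- $\chi$ has values in $[-1,1]$ and is the identity on $[-\frac12,\frac12]$.
- $\gamma$ has values in $[0,1]$, equals $0$ below $0.07$ and equals $1$ above $0.09$.
- $\phi$ has values in $[0,1]$, equals $1$ on $[-\frac14,\frac14]$ and is supported in $(-\frac12,\frac12)$.

The parameters are $\theta_0,\dots,\theta_{P-1},h,c_0\in[-1,1]$. Define

$$g=\frac c{P^2}\sum_p\theta_p\,\phi(4Pw-p)-(1-h)z_0-hz_1,$$

$$m_0(u,v)=\frac{u+v}3,\qquad m_1(u,v)=\frac{2u-v}3.$$

The transitions are as follows.

- **Phase 0.** Source spins are redrawn with mean $\tanh g$.
- **Phase 1.** Target spins are redrawn with mean $\tanh((1-2h)g+hu)$.
- **Phase 2.** Memory spins are redrawn. Their means are $\chi$ applied to the expressions below, with $\gamma=\gamma(c)$ and with leave-one-out averages as in (1):

$$c:\ (1-\gamma)\sqrt3\,c+\gamma c_0,\qquad w:\ w+\frac\gamma{4P},\qquad z_b:\ (1-\gamma)\sqrt3\,\big(z_b+m_b(u,v)\big).$$

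The bumps have disjoint supports, and the factor $P^{-2}$ offsets their derivatives. Assumption 3.2 therefore holds with absolute constants. The memory mechanism does not depend on $h$ or on the $\theta_p$.

Let $\varsigma$ be the causality from source spins to target spins. It is absent when $h=0$. When $h=1$, we have $|g|\le2$ in every frame. In a window that starts in phase 0, each source spin then has variance bounded below. Flipping it changes each target probability by at least a constant times $1/n$. Hence $\Delta_t\ge\Delta_0$ for an absolute $\Delta_0>0$.

### D.2 The Two Priors

Put

$$L=n^{1/100},\qquad J=\lfloor\tfrac12\log_3n\rfloor,\qquad c_0=3^{-(J-1)/2}/10.$$

Start in phase 0, with $(c,w,z_0,z_1)$ within $O(n^{-4})$ of $(c_0,0,0,0)$. It suffices to treat $T=PJ$. Group the windows into $P$ *stages* of $J$ *rounds*.

Draw independent standard normals $\varepsilon_p$. Set $\theta_p=P^2\varepsilon_p/(\sqrt n\,c_0)$ if $|\varepsilon_p|\le3L$, and $\theta_p=0$ otherwise. Since $c_0\ge n^{-1/4}/10$, we have $|\theta_p|\le1$ for large $n$. For $h\in\{0,1\}$, let $\mathbb P_h$ be the joint law of the $\varepsilon_p$ and the trajectory.

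Fix a stage $p$. Let $S_r=\sqrt n\,u$ and $S_r'=\sqrt n\,v$ be the scaled averages drawn in round $r=0,\dots,J-1$. Define

$$e_0=\varepsilon_p,\qquad e_{r+1}=\sqrt3\,\big(e_r-m_h(S_r,S'_r)\big).\tag{8}$$

For a fixed trajectory, $\varepsilon_p\mapsto e_J$ is affine with slope $3^{J/2}$ for both values of $h$. We use the terminal values $e_J$, one per stage, as coordinates in place of the $\varepsilon_p$.

In these coordinates, let $\mathcal G$ be the event that

1. all $|S_r|$, $|S'_r|$ and $|e_J|$ are at most $L$; and
2. each redrawn memory average is within $Ln^{-2}$ of its prescribed mean, evaluated at the full class averages.

This is the same set for both values of $h$.

### D.3 The Trajectory on $\mathcal G$

Running (8) backwards and using $|m_h(S_r,S_r')|\le L$ gives $|e_r|\le3L$ for every $r$. In particular, no $\varepsilon_p$ is truncated.

Within a stage, define $\zeta_{b,0}=0$ and $\zeta_{b,r+1}=\sqrt3\,(\zeta_{b,r}+m_b(S_r,S_r'))$. Then $|\zeta_{b,r}|=O(Ln^{1/4})$ and $e_r=3^{r/2}\varepsilon_p-\zeta_{h,r}$. We claim that at the start of round $r$ of stage $p$,

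$$c=3^{r/2}c_0+O(Ln^{-7/4}),\qquad z_b=\frac{\zeta_{b,r}}{\sqrt n}+O(Ln^{-7/4}),\qquad w=\frac p{4P}+O(PJLn^{-2}).$$

Argue by induction on rounds. While these estimates hold, $\chi$ acts as the identity. The gate $\gamma$ is exactly $0$ for $r\le J-2$, where $c\le0.058+o(1)$. It is exactly $1$ for $r=J-1$, where $c=0.1+o(1)$. Each update adds an error of at most $Ln^{-2}$. The errors in $c$ and $z_b$ grow by a factor $\sqrt3$ per round, with $3^{J/2}\le n^{1/4}$, and are reset after each stage. The errors in $w$ only add. This proves the claim.

Only the $p$-th bump is active, and it equals one. Therefore

$$\sqrt n\,g=e_r+O(1/n).\tag{9}$$

This estimate uses only the bound $|\varepsilon_p|\le3L$ and the conditions of $\mathcal G$ on the spins drawn in earlier rounds.

### D.4 The Densities Agree on $\mathcal G$

Consider $n$ independent spins with mean $\tanh(x/\sqrt n)$. A given configuration with average $S/\sqrt n$ has probability

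$$2^{-n}\exp\big(xS-n\log\cosh(x/\sqrt n)\big)=2^{-n}e^{S^2/2}\exp\big(-\tfrac12(S-x)^2+O(x^4/n)\big).$$

Put $\ell_r=e_r$ if $h=0$, and $\ell_r=S_r-e_r$ if $h=1$. By (9), the density of $\mathbb P_h$ on $\mathcal G$ is a factor common to both values of $h$, times

$$\exp\Big(-\frac12\sum_{\text{stages}}\Big[e_0^2+\sum_r\big((S_r-e_r)^2+(S_r'-\ell_r)^2\big)\Big]+O(PJL^4/n)\Big).$$

The common factor includes the memory transitions and the Jacobian of the change of coordinates. Completing the square and using (8) gives, for both values of $h$,

$$e_r^2+(S_r-e_r)^2+(S_r'-\ell_r)^2=e_{r+1}^2+\tfrac23\big(S_r^2-S_rS_r'+S_r'^2\big).$$

The bracket therefore telescopes to

$$e_J^2+\tfrac23\sum_r\big(S_r^2-S_rS'_r+S_r'^2\big),$$

which does not depend on $h$. Since $PJL^4/n\to0$, the ratio of the two densities is $1+o(1)$ uniformly on $\mathcal G$.

### D.5 The Event $\mathcal G$ Is Typical

Under $\mathbb P_0$, Gaussian tails and Hoeffding's inequality give the following, except with probability $O(PJe^{-L^2/K})=o(1)$.

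- All $|\varepsilon_p|$ are at most $L/2$.
- Condition 2 of $\mathcal G$ holds. The leave-one-out correction is only $O(n^{-4})$.
- Every $S_r$ and $S_r'$ is within $L/10$ of its conditional mean $\sqrt n\tanh g$.

On this event, we show by induction that $|e_r|\le L/2$ and $|S_r|,|S_r'|\le L$. Suppose $|e_r|\le L/2$ and the bounds hold in earlier rounds. By (9), both $S_r$ and $S_r'$ are within $L/10+o(1)$ of $e_r$, so they are at most $L$ in absolute value. By (8),

$$|e_{r+1}|=\frac{|e_r-(S_r-e_r)-(S_r'-e_r)|}{\sqrt3}\le\frac{0.7L+o(1)}{\sqrt3}\le\frac L2.$$

Hence $\mathbb P_0(\mathcal G)=1-o(1)$.

For any event $A$ determined by the trajectory,

$$\mathbb P_1(A)\ge\mathbb P_1(A\cap\mathcal G)\ge(1-o(1))\,\mathbb P_0(A\cap\mathcal G)\ge\mathbb P_0(A)-o(1).$$

So the two laws of the trajectory are at total variation distance $o(1)$. The two average errors of any test sum to at least $1-o(1)$, and so do its worst-case errors. ∎

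## E. Weaknesses and Future Works

The results are statistical. The frequency tables take time linear in the size of the data, but (2) is a nonconvex problem for which we give no efficient solver. The constants depend on the number of possible records, and we do not claim that the dependence on $\Delta$ is optimal.

All classes must be large and the mechanisms smooth. This excludes singleton classes, hard maxima and ReLU activations. A causality whose source attribute has no transition noise has strength zero, so its recovery is not guaranteed. Policies that react to the current frame are not covered.

The lower bound uses one class that is polynomially larger than the others. Whether the logarithm is necessary for a fixed network when all classes have comparable sizes remains open.
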